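\documentclass[11pt]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\TEL}{\operatorname{TEL}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\CR}{\operatorname{CR}}
\newcommand{\Rdet}{R_{\mathrm{det}}}
\newcommand{\Ot}{\widetilde O}

\title{Nearly Tight Deterministic Competitive Ratios for\\
Fully Online KV-Cache Scheduling with Restricted Prompts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the KV-cache model of Jaillet et al., nonpreemptive LLM requests with known
output lengths arrive adversarially and grow in a shared memory.  D'Ambrosio
proved that the deterministic competitive ratio for total end-to-end latency is
$\Theta(n)$, using prompts that fill half the memory, and left restricted
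prompts open.  We settle that case up to a factor $O(\sqrt{\log n})$.  Let
$\Rdet(n;\rho)$ be the optimal ratio, at worst-case memory, for $n$ requests
whose total prompt length is at most $\rho$ times their total output length.
For $1\leq\rho\leq n$ we prove
\[
  c\sqrt{n\rho}\;\leq\;\Rdet(n;\rho)\;\leq\;C\sqrt{n\rho+n\sqrt\rho\,\log n},
\]
so $\Rdet(n;\rho)=\Theta(\sqrt{n\rho})$ when $\log^2n\leq\rho\leq n$.  The same
bounds hold when every prompt has length at most $\rho$.  The scheduler is tuned
to $n$ and $\rho$, as the definition of the ratio permits.  We also give a
single rule that uses neither parameter and has ratio $\Ot(n^{3-\sqrt6})$ for
bounded $\rho$.  Under the restriction on total lengths, no deterministic rule
independent of $n$ has ratio $o(n^{5-2\sqrt5})$, even for $\rho=1$.  The best
exponent for such rules therefore lies between $0.527$ and $0.551$.  Our
schedulers solve offline subproblems exactly and are not claimed to run in
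polynomial time.
\end{abstract}

\section{Introduction}

An inference server decodes many requests at once.  Each request holds its
prompt in the KV cache and adds one token per round until it finishes.  Long
prompts and long outputs therefore consume memory in different ways.  A prompt
takes its space immediately, while an output takes its space gradually and
leaves room for other work in the meantime.

Jaillet et al.~\cite{Jaillet} modeled this system with adversarial arrivals and
proved a deterministic lower bound of $\Omega(\sqrt n)$ for total latency.
D'Ambrosio~\cite{DAmbrosio} raised it to $\Omega(n)$, which matches serial
execution.  In the worst case, then, batching gains only a constant factor.  The
hard instance has about $n/2$ prompt tokens per output token, and that paper
asks what happens when prompts are restricted.  To our knowledge, no sublinear
upper bound for arbitrary arrivals was available even for one-token prompts.

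We show that the prompt-to-output ratio $\rho$ governs the answer.  The
competitive ratio is essentially $\sqrt{n\rho}$, and the two earlier lower
bounds are the endpoints of this curve.  In particular, a sublinear ratio is
possible exactly when $\rho=o(n)$.

The upper bound distinguishes two regimes.  While the traffic seen so far is
small relative to the memory, we run many serial chains side by side.  They fit
into the space that running requests have not yet grown into.  Once the traffic
is large, a delay of one full request length is affordable, but a constant-factor
loss of throughput is not.  A planner then copies segments of optimal schedules
and discards the requests that cross segment boundaries.  An exchange rule
serves those requests later, valuing each by the square root of its area.

It also matters whether the scheduler is chosen before or after $n$.  The ratio
defined in~\cite{DAmbrosio} takes the best scheduler separately for each $n$.
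That freedom is immaterial there, because one serial rule is optimal up to a
constant for all $n$.  For bounded $\rho$ we show that it is worth a polynomial
factor.  One rule still achieves $O(n^{0.551})$ for all $n$, but none achieves
$O(n^{0.527})$.

\paragraph{Contribution and scope.}
All results concern deterministic schedulers in the original model, with no
extra memory, extra speed, preemption, or rejection.  The bounds are worst-case
over the memory size.  They are tight up to a constant for
$\log^2n\leq\rho\leq n$ and up to $O(\sqrt{\log n})$ for smaller $\rho\geq1$.
For rules independent of $n$, the exact exponent remains open.

\section{Model and competitive ratio}\label{sec:model}

The memory is a positive integer $M$.  A request $q=(a_q,s_q,o_q)$ has an
integer arrival time and positive integer prompt and output lengths, all
revealed at time $a_q$.  Its \emph{peak} is $w_q=s_q+o_q\leq M$.  If it starts
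in round $b_q\geq a_q$, it uses $s_q+(t-b_q)+1$ memory in each round $t$ with
$b_q\leq t<b_q+o_q$, and it completes at $C_q=b_q+o_q$.  A schedule is feasible
if no round uses more than $M$ memory.  Its cost is $\TEL=\sum_q(C_q-a_q)$, and
$\OPT(I)$ is the least cost of a feasible schedule for $I$.

A scheduler at memory $M$ is a deterministic rule, defined on every finite
instance, that is \emph{causal}: its decisions through round $t$ depend only on
requests arriving by $t$.  An instance is \emph{$\rho$-bounded} if
$\sum_qs_q\leq\rho\sum_qo_q$.  Let $\CR_A(n,M;\rho)$ be the supremum of
$\TEL(I;A)/\OPT(I)$ over $\rho$-bounded instances with $n$ requests at memory
$M$.  Following~\cite{DAmbrosio}, set
\[
  \Rdet(n;\rho)=\sup_M\inf_A\CR_A(n,M;\rho).
\]
A \emph{count-free scheduler} fixes one scheduler $A_M$ for each memory.  Its
ratio at $n$ is $\sup_M\CR_{A_M}(n,M;\rho)$.  Logarithms are binary, and $\Ot$
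hides a fixed power of $\log(2n)$.  All implied constants are absolute.

\begin{theorem}\label{thm:main}
There are constants $c,C>0$ such that, for $n\geq2$ and $1\leq\rho\leq n$,
\[
  c\sqrt{n\rho}\leq\Rdet(n;\rho)\leq C\sqrt{n\rho+n\sqrt\rho\,\log n}.
\]
Both bounds also hold if instances are restricted to $s_q\leq\rho$ for all $q$.
\end{theorem}

\begin{theorem}\label{thm:free}
\textup{(a)} One count-free scheduler has ratio $\Ot(n^{3-\sqrt6}\sqrt\rho)$
for all $n$ and all $\rho\geq1$ simultaneously.
\textup{(b)} There is $c>0$ such that every count-free scheduler has ratio at
least $c\,n^{5-2\sqrt5}$ on $1$-bounded instances for infinitely many $n$.
\end{theorem}

The \emph{volume} of a request is its memory summed over its active rounds.  Its
\emph{mass} is $\mu_q=\sqrt{o_qw_q}\leq M$, so its volume is at least
$\mu_q^2/2$.  For a set $J$ of requests, write
\[
  P(J)=\sum_{q\in J}o_q,\qquad X(J)=\sum_{q\in J}w_q,\qquad
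  G(J)=\sqrt{X(J)P(J)},\qquad \mu(J)=\sum_{q\in J}\mu_q.
\]
The Cauchy--Schwarz inequality and the serial schedule of~\cite{DAmbrosio} give
\begin{equation}\label{eq:basic}
  \mu(J)\leq G(J),\qquad P(J)\leq\OPT(J)\leq|J|P(J)\leq|J|^2M.
\end{equation}
If $I$ is $\rho$-bounded and $\rho\geq1$, then
\begin{equation}\label{eq:G}
  G(I)\leq\sqrt{2\rho}\,\OPT(I).
\end{equation}
Deleting requests preserves feasibility.  Hence the optima of disjoint subsets
of $J$ sum to at most $\OPT(J)$.

\begin{lemma}[Volume bounds]\label{lem:volume}
Let $J$ be a nonempty set of requests.
\begin{enumerate}
\item[(a)] If $J$ can run within $\ell$ rounds, then
$\mu(J)\leq\sqrt{2|J|\ell M}$.
\item[(b)] Suppose a feasible schedule runs each $q\in J$ inside a closed time
interval of length $\ell_q$, and these intervals share a point.  Then
$\mu(J)\leq4(1+\ln|J|)\sqrt{M\sum_q\ell_q}$.
\item[(c)] If $\sum_q\mu_q^2\leq2M^2$ and all of $J$ has arrived, then $J$ can
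run within $5M$ rounds.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $\sum_q\mu_q^2\leq2\ell M$ and Cauchy--Schwarz.  For (b),
put $\ell=\sum_q\ell_q$ and order the masses as $\mu_1\geq\mu_2\geq\cdots$.  At
least $i/2$ of the first $i$ requests have $\ell_q\leq2\ell/i$.  They all run in
one interval of length $4\ell/i$, so $i\mu_i^2/4\leq4\ell M/i$.  Sum
$\mu_i\leq4\sqrt{\ell M}/i$ over $i$.

For (c), treat $q$ as a rectangle of width $w_q$ and height $o_q\leq M$.
Next-fit decreasing-height packs rectangles of total area $a$ and maximum height
$h$ into a strip of width $M$ and height at most $2a/M+h$~\cite{Coffman}.
\end{proof}

\section{The chain policy for light traffic}\label{sec:chains}

The policy has a parameter $\kappa\geq1$ and begins in some round $t_0$.  It may
inherit running requests, which we assume can finish feasibly if nothing else
starts.  Requests already waiting are treated as arriving at $t_0$.

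The \emph{width} $\omega$ of a request is the least power of two that is at
least its peak.  The request is \emph{wide} if $\omega>M/4$.  Every other
request is appended to the open \emph{chain} of its width, and a new chain is
opened if there is none.  A chain with $k$ members and total output $p$ closes
as soon as $kp\geq\kappa^2\omega$.

Each chain receives a \emph{height} when it opens.  The first chain of width
$\omega$ has height $4\omega$.  Any other chain has height equal to twice the
total width of all non-first chains opened so far, including itself.  Thus, for
every $h$,
\begin{equation}\label{eq:heights}
  \text{the chains of height at most $h$ have total width at most $h$,}
\end{equation}
since first and non-first chains each contribute at most $h/2$.

Running requests that are inherited or wide are \emph{obstacles}.  The earliest
waiting member $q$ of a chain of height $h$ starts in round $t$ if no member of
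that chain is running and the current obstacles use at most $M-h$ memory
throughout $[t,t+o_q)$.  One waiting wide request starts whenever nothing is
running and no chain member is waiting.

\begin{lemma}[Light traffic]\label{lem:light}
Let $J$ be the whole instance, and suppose $G(J)\leq\kappa M/3$.  Then the chain
policy is feasible.  If also $|J|\leq\kappa^2$ and $\nu$ running requests are
inherited, the total time spent in the system from $t_0$ on is
$O\bigl(\kappa G(J)\log(2+\nu)\bigr)$.
\end{lemma}

\begin{proof}
We omit the argument $J$.  A chain with $k$ members, total output $p$, and total
peak $x$ has $x\geq k\omega/2$.  Moreover, $\sum\sqrt{xp}\leq G$ over all
chains.  A closed chain satisfies
\[
  \omega\leq\sqrt{\omega kp}/\kappa\leq\sqrt{2xp}/\kappa.
\]
Each non-first chain succeeds a distinct closed chain of the same width.  Its
height is therefore at most $3G/\kappa\leq M$.  First chains also have height at
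most $M$.

In any round, let $h$ be the largest height of a chain with a running member.
Chain members use at most $h$ memory by \eqref{eq:heights}.  No obstacle has
started since that member started, so obstacles use at most $M-h$.  This proves
feasibility.

Some request runs whenever one waits, so each request spends at most $P$ rounds
in the system.  There are at most $8X/M$ wide requests, and they contribute at
most $8G^2/M\leq3\kappa G$.  Inherited requests contribute at most $P\leq G$ in
total.

Every chain has $kp\leq3\kappa^2\omega$.  This is clear for $k=1$.  Otherwise,
let $p'$ be its total output before the last member joined.  Then
$kp\leq2(k-1)p'+k\omega\leq3\kappa^2\omega$.  Consequently
\begin{equation}\label{eq:chaincost}
  \sum_{\text{chains}}kp\leq\sum_{\text{chains}}\sqrt{3\kappa^2\omega\,kp}
  \leq\sqrt6\,\kappa G.
\end{equation}

Fix a member $q$ of a chain of width $\omega$ and height $h$.  No new obstacle
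starts while $q$ waits.  Let $C_1\geq C_2\geq\cdots$ be the completion times of
the at most $\nu+1$ obstacles present at its arrival.  In each round $t$ that
$q$ spends in the system, either a member of its chain runs, or $t$ is
\emph{blocked}: obstacles use more than $M-h$ in some round
$t'\in[t,t+\omega)$.

Suppose exactly $i$ obstacles run in round $t'$.  All of them keep growing until
round $C_i-1$, so in round $t'$ they use at most $M-i(C_i-1-t')$.  Hence $t$ is
one of the at most $h/i+\omega$ rounds just before $C_i$.  Put
$u=\sqrt{P\omega}$.  At most $P/u$ obstacles complete more than $u$ rounds after
$q$ arrives.  With $H=1+\ln(1+\nu)$, the number of blocked rounds is therefore
at most
\[
  u+hH+\omega P/u=2\sqrt{P\omega}+hH.
\]
Since $q$ also spends at most $P$ rounds in total, its time is at most
$p+2\sqrt{P\omega}+H\min\{P,h\}$.  Here
$\min\{P,h\}\leq2\sqrt{P\omega}+3G/\kappa$.  Summing over $q$, the terms $p$ are
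bounded by \eqref{eq:chaincost}, the terms $\sqrt{P\omega}$ by
$\sqrt{2|J|PX}\leq\sqrt2\,\kappa G$, and the terms $G/\kappa$ by $\kappa G$.
\end{proof}

\section{The exchange policy for heavy traffic}\label{sec:exchange}

A \emph{planner} is a causal scheduler that may also discard any unfinished
request, even a running one.  Its \emph{delay} is the sum, over requests, of the
time from arrival to completion or discard.  Its \emph{loss} is the total mass
discarded.  Planners are only simulated.  We now turn a planner into a scheduler
that serves every request.

The exchange policy begins in round $t_0$ and lets the running requests finish.
Waiting requests that arrived before $t_0$ form the initial \emph{pool}.  All
later requests go to the planner.  A discarded request joins the pool.  A
request that the planner completes is \emph{booked} to run $7M$ rounds later
than in the plan.  The $i$th request of the whole instance, in arrival order,
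has weight
\[
  \varphi_q=\mu_q+M/\sqrt i.
\]
Divide the time from $t_0+M$ on into \emph{slots} of $5M$ rounds.  Make the
following decision $M$ rounds before each slot.  Let $U$ be a maximum-weight
subset of the pool that can run within $5M$ rounds, and let $V$ be the set of
requests whose current bookings meet the slot.  If $\varphi(U)>\varphi(V)$,
cancel the bookings of $V$, move $V$ to the pool, and run $U$ in the slot.
Otherwise change nothing.

\begin{lemma}[Exchange]\label{lem:exchange}
Let the whole instance $J$ have $n$ requests.  Suppose the planner has delay
$\Delta$, and its loss plus the mass of the initial pool is at most $\Gamma M$.
The exchange policy is causal and feasible.  The total time spent in the system
from $t_0$ on is at most
\[
  \Delta+O\Bigl(nM+(\Gamma+\sqrt n)\bigl(\mu(J)+\sqrt n\,M\bigr)\Bigr).
\]
\end{lemma}

\begin{proof}
Every output is shorter than $M$.  Inherited requests therefore finish before
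the first slot.  A request whose booking meets a slot has completed in the plan
by the decision time for that slot, and has not yet started in reality.  So $V$
is known and can be canceled.  The remaining bookings are part of a feasible
schedule and avoid every slot given to a set $U$.

An exchange decreases the weight of the pool.  That weight therefore never
exceeds $\Lambda=(\Gamma+2\sqrt n)M$.  Suppose the pool has $k\geq1$ requests at
a decision.  We claim that
\begin{equation}\label{eq:density}
  \varphi(U)\geq kM^2/(2\Lambda).
\end{equation}
At least $k/2$ pool requests have weight at most $2\Lambda/k$.  Select these one
at a time until their squared masses sum to at least $M^2$ or none remains.  The
selection fits in a slot by Lemma~\ref{lem:volume}(c).  In the first case its
mass is at least $M^2/(2\Lambda/k)$.  In the second its weight is at least
$(k/2)M/\sqrt n$, and $\Lambda\geq\sqrt n\,M$.  This proves \eqref{eq:density}.

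Thus $5Mk\leq10(\Lambda/M)\max\{\varphi(U),\varphi(V)\}$.  A request belongs to
at most one executed set $U$ and at most two sets $V$.  Summing over decisions
gives
\[
  \sum5Mk\leq30\Lambda\varphi(J)/M,\qquad\text{where }
  \varphi(J)\leq\mu(J)+2\sqrt n\,M.
\]
Finally, the time of a request is at most its delay in the planner, plus $O(M)$,
plus $5M$ for each decision at which it is in the pool.
\end{proof}

\section{Planning in windows}\label{sec:planner}

Let $F(t)$ be the optimum for the requests given to the planner by time $t$.
The planner works in \emph{runs}.  A run has two nondecreasing parameters, both
computed causally: a length $W(t)\in\{M,2M,4M,\ldots\}$ and a count
$y(t)\in[1,\infty]$.

\paragraph{Windows.}
The run maintains a cut $c$, initially its first round.  In each round $t>c$ it
tests once whether to close a window $[c,c')$.  Let $\sigma$ be an optimal
schedule for the requests arriving in $[c,t)$.
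\begin{itemize}
\item If more than $y(t)$ requests arrived in $[c,t]$, put $c'=t$.  The window
is \emph{crowded}.
\item Otherwise, if $t-c=2W(t)$, choose $c'\in(c+W(t),t]$ to minimize the number
of requests with $a_q<c'<C_q$ in $\sigma$.  The window is \emph{calm}.
\end{itemize}
When a window closes, the requests with $a_q<c'<C_q$ are discarded.  The other
requests that arrived in $[c,c')$, with their timing in $\sigma$, form a
\emph{block} of length $c'-c$.  The block is released at time $t$, and $c'$
becomes the cut.

\paragraph{Execution.}
The \emph{class} of a block is the least $x\in\{M,2M,4M,\ldots\}$ that is at
least its length.  In each round the planner executes the next round of an
unfinished block of smallest class, taking the earliest released one.  When a
block is interrupted, its requests in progress are discarded.  A run may be
\emph{aborted} at the start of a round.  This discards all its unfinished
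requests that arrived before that round.

\begin{lemma}[One run]\label{lem:run}
Suppose a run receives at most $n$ requests, and in all its rounds
\[
  F(t)\leq KW(t),\qquad F(t)\leq DM\,y(t).
\]
Let $W,y,F$ be the final values, and put $\lambda=1+\log(W/M)$.
\begin{enumerate}
\item[(a)] If $y\equiv\infty$ and the run is not aborted, its delay is $O(nW)$
and its loss is at most $2\lambda KM$.
\item[(b)] In general its delay is $O(\lambda nW)$, and its loss before any
abort is $\Ot(\lambda KM+M\sqrt{nD})$.
\item[(c)] An abort adds $\Ot(\sqrt{yWM}+M\sqrt n+\sqrt{MF})$ to the loss.
\end{enumerate}
\end{lemma}

\begin{proof}
At the end of each round $t$ we have $t-c<2W(t)$, and either $c=t$ or at most
$y(t)$ requests arrived in $[c,t]$.  Thus every window longer than one round has
at most $y(t)$ requests, where $t$ is its closing time.  Each round belongs to
the closed intervals $[c,c']$ of at most two windows, so
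\begin{equation}\label{eq:crowded}
  \sum_{\text{crowded windows}}y(t)\leq2n.
\end{equation}
If a window closes at time $t$, the next window ends after $t$.  Hence the
schedules $\sigma$ of alternate windows have disjoint request sets, and for
every $\tau$,
\begin{equation}\label{eq:local}
  \sum_{\text{windows closed by }\tau}\TEL(\sigma)\leq2F(\tau).
\end{equation}

\emph{Backlog.}
A block of length $\ell$ is released at most $2\ell$ rounds after its window
begins.  The blocks of class at most $x$ released in rounds $a,\ldots,b$
therefore have disjoint windows inside $[a-2x,b)$.  Take $a$ to be the start of
the current stretch of rounds in which such blocks are present.  They were
served in every round of $[a,b)$, so their remaining length at time $b$ is at
most $2x$.  At most one block per class is partly executed.  It follows that
each class above $M$ has at most four unfinished blocks, and that the unfinished
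blocks of class $M$ have total length at most $3M$.

\emph{Delay.}
A request is placed in a block or discarded within $2W$ rounds.  A block of
class $M$ finishes within $2M$ rounds of its release.  A calm block has class
$2W(t)$, so it never overtakes an earlier block.  Any other block thus finishes
within $4W$ rounds, plus the lengths of the crowded blocks released while it is
unfinished.  A crowded block released at $t$ has length at most $2W$, and at
that time the classes above $M$ hold at most $4\lambda y(t)$ requests.  By
\eqref{eq:crowded} the delay is at most $6nW+16\lambda nW$.  The second term is
absent when $y\equiv\infty$.

\emph{Calm losses.}
Averaging over the $W(t)$ choices of $c'$ shows that a calm window discards at
most $\TEL(\sigma)/W(t)$ requests.  By \eqref{eq:local}, the windows sharing one
value of $W(t)$ discard at most $2K$ requests.  There are at most $\lambda$
values, and each request has mass at most $M$.  Only the release of a crowded
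block can cause an interruption, so (a) follows.

\emph{Crowded losses.}
For a crowded window closed at $t$, let $\ell_t$ be $\TEL(\sigma)$ plus the
total output of the requests that its block interrupts.  Apply
Lemma~\ref{lem:volume}(b) to the intervals $[a_q,C_q]$ of the requests crossing
$c'$, and to the execution intervals of the interrupted requests.  The mass lost
is $\Ot(\sqrt{M\ell_t})$.  A request is discarded only once, so
\eqref{eq:basic} and \eqref{eq:local} give $\sum_{t\leq\tau}\ell_t\leq3F(\tau)$.

Group the crowded windows by the power of two $Y$ with $Y\leq y(t)<2Y$.  There
are at most $1+\log n$ groups.  Each has at most $2n/Y$ windows by
\eqref{eq:crowded}, and satisfies $\sum\ell_t\leq6DMY$.  By Cauchy--Schwarz it
has $\sum\sqrt{M\ell_t}\leq M\sqrt{12nD}$.  This proves (b).

\emph{Abort.}
By Lemma~\ref{lem:volume}(a), unfinished blocks of class $M$ have mass at most
$M\sqrt{6n}$, and those of a class $x>M$ have mass at most $4\sqrt{2yxM}$.  The
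latter bounds sum to $O(\sqrt{yWM})$.  It remains to count the requests that
arrived in $[c,t)$, where $t$ is the abort time.  Their number times $t-c$ is at
most $\max\{2yW,n\}$.  Fix an optimal schedule for them.  Those it completes by
$t$ have mass $O(\sqrt{yWM}+\sqrt{nM})$ by Lemma~\ref{lem:volume}(a).  The rest
have mass $\Ot(\sqrt{MF})$ by Lemma~\ref{lem:volume}(b).
\end{proof}

\section{The upper bounds}\label{sec:upper}

Write $G=G(I)$ and $\OPT=\OPT(I)$, and let $G(t)$ refer to the requests arriving
by $t$.  When a policy is used for only a period of time, we bound its cost by
letting it continue with no arrivals after that period.  By causality this does
not change its behavior during the period.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Put $\kappa=\sqrt n$ and $K=\sqrt{n/(\sqrt\rho\log n)}$, and note that
$K\geq1/2$.  Use the chain policy while $G(t)\leq\kappa M/3$.  By
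Lemma~\ref{lem:light} this period costs $O(\sqrt n\,G)$.

If the inequality fails, switch permanently to the exchange policy.  Then
$\sqrt n\,M<3G$, and the initial pool has mass at most $\sqrt n\,M/3$.  The
planner makes one run, with $y\equiv\infty$ and with $W(t)$ the least permitted
value that is at least $F(t)/K$.  Thus $W\leq M+2\OPT/K$, and
$\lambda=O(\log n)$ by \eqref{eq:basic}.  Lemmas~\ref{lem:run}(a)
and~\ref{lem:exchange} give
\[
  \TEL=O\Bigl(\frac nK\OPT+(\sqrt n+K\log n)\,G\Bigr).
\]
Substituting \eqref{eq:G} and the value of $K$ proves the bound.  An instance
with all prompts at most $\rho$ is $\rho$-bounded, so it is covered too.
\end{proof}

Without $n$, the planner must be ready for a sudden increase in the number of
requests, which makes its current lag too expensive.  It responds by aborting.
The limit $y(t)$ keeps the mass lost in an abort small.  Put
\[
  \alpha=3-\sqrt6,\qquad\beta=\sqrt{3/2},\qquad\text{so that}\quad
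  \alpha/\beta=1-\alpha\quad\text{and}\quad2\alpha\beta=3(1-\alpha).
\]

\begin{lemma}[Count-free planner]\label{lem:planner}
There is a planner that uses only $M$ and has the following guarantee.  On $n$
requests with optimum $F^*$, its delay is $\Ot(nM+n^\alpha F^*)$ and its loss is
$\Ot(Mz^\alpha)$, where $z=\max\{n,F^*/M\}$.
\end{lemma}

\begin{proof}
Let $n(t)$ count the planner's requests through round $t$.  The first run begins
at the first arrival.  In a run that begins when $n(t)=n_0$, set
\[
  Z(t)=\max\{n_0^{1/\beta},F(t)/M\},\qquad y(t)=Z(t)^{2-2\alpha},
\]
and let $W(t)$ be the least permitted value that is at least
$F(t)/Z(t)^\alpha$.  Both parameters are nondecreasing.  In the first round with
$n(t)>2Z(t)^\beta$, abort and begin a new run.  The value $n_0$ more than
doubles, so there are $O(\log 2n)$ runs.

Since $Z(t)\leq z$, Lemma~\ref{lem:run} applies with $K=z^\alpha$ and
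$D=z^{2\alpha-1}$, and $\lambda=O(\log2n)$ by \eqref{eq:basic}.  In every round
of a run we have $Z(t)^\alpha\geq(n(t)/2)^{1-\alpha}$, and hence
\[
  n(t)W(t)\leq nM+4n^\alpha F^*.
\]
This bounds the delay.  The loss before an abort is $\Ot(Mz^\alpha)$, because
$\sqrt{nD}\leq z^\alpha$.  If the run is aborted, its final value $Z$ satisfies
$Z^\beta\leq n$.  Therefore
\[
  yW\leq3MZ^{3-3\alpha}=3MZ^{2\alpha\beta}\leq3Mn^{2\alpha}.
\]
The abort thus loses $\Ot(Mn^\alpha+M\sqrt z)$, which is $\Ot(Mz^\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}(a)]
Let $\kappa(t)$ be the least power of two whose square is at least the number of
arrivals through $t$.  Call round $t$ \emph{light} if $G(t)\leq\kappa(t)M/3$,
and \emph{heavy} otherwise.  A \emph{period} is a maximal interval of heavy
rounds, or a maximal interval of light rounds with constant $\kappa$.  While
$\kappa$ is constant, a heavy round cannot be followed by a light one.  So there
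are $O(\log2n)$ periods.

At the start of each period, cancel all planned future starts.  In a light
period, begin the chain policy with parameter $\kappa$.  By
Lemma~\ref{lem:light} the period costs $\Ot(\sqrt n\,G)$.

In a heavy period, begin the exchange policy with a fresh planner from
Lemma~\ref{lem:planner}.  Let $J$ consist of the $n'$ requests that arrive by
the end of the period.  Heaviness gives $\sqrt{n'}M<3G$.  The preceding round,
if any, was light, so the initial pool has mass at most $\sqrt{n'}M$.  Put
$z=\max\{n',\OPT/M\}$.  By Lemma~\ref{lem:exchange} the period costs
\[
  \Ot\bigl(\sqrt n\,G+n^\alpha\OPT+z^\alpha\min\{G,n'M\}\bigr).
\]
The last term is at most $n^\alpha G$ if $z=n'$, and at most $n^\alpha\OPT$
otherwise.  Summing over periods gives $\TEL=\Ot\bigl(n^\alpha(\OPT+G)\bigr)$.
Now apply \eqref{eq:G}.
\end{proof}

\section{The narrow-stream lower bound}\label{sec:lower}

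We use the commitment argument of~\cite{Jaillet,DAmbrosio}, with a stream of
short requests that exactly fills the memory.  For $n<5$ the lower bound in
Theorem~\ref{thm:main} is trivial.  Otherwise put
\[
  S=\min\{\lfloor\rho\rfloor,\lfloor(n-3)/2\rfloor\},
\]
and let $k\geq1$ be the largest integer with $2k^2(S+1)\leq n-1$.  Fix
$M=2k(S+1)$, and then fix any scheduler at this memory.  By the choice of $k$,
\begin{equation}\label{eq:k}
  kM\leq n-1\leq4kM,\qquad M^2\geq(n-1)(S+1)/2.
\end{equation}

Release the request $(0,1,M-1)$.  We may assume that the scheduler starts it, in
round $b$ say, when nothing else arrives.  Put $r=b+M/2-1>b$.  In each of the
$M/2$ rounds beginning with $r$, release $2k$ requests with prompt $S$ and
output one.  Complete the count to $n$ with requests of prompt and output one,
released one per round from time $r+3M$.  All prompts are at most $\rho$.

By causality the long request still starts at $b$.  It uses more than $M/2$
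memory in each of the $M/2$ stream rounds, so at most $k$ short requests run in
each.  At least $jk$ of them wait through the $j$th such round.  The scheduler
therefore pays at least $kM^2/8$.

In hindsight, every short request can start on arrival.  Start the long request
at time zero if $r\geq M-1$, and at time $r+M/2$ otherwise.  Its latency is at
most $3M$, so $\OPT\leq n-1+3M\leq7kM$.  The ratio is at least $M/56$.  Since
$S+1=\Omega(\rho)$, \eqref{eq:k} shows that this is $\Omega(\sqrt{n\rho})$.
This completes the proof of Theorem~\ref{thm:main}.

\section{The two-ending lower bound}\label{sec:free}

We prove Theorem~\ref{thm:free}(b).  The adversary forces a backlog of either
short or long requests, and then chooses an ending that punishes that backlog.
Let $u$ be a large odd integer, and put
\[
  d=u^2,\qquad M=24d,\qquad g=\lfloor u^{\sqrt5-2}\rfloor,\qquad
  \delta=\lfloor d/g\rfloor,\qquad L=4d^2.
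\]
For $1\leq j\leq g+1$, let $r_j=10d+(g+1-j)\delta\in[10d,11d]$.  Fix any
scheduler at memory $M$.  Every choice below depends only on its past decisions,
so by causality the construction defines a fixed instance.

There are three kinds of requests.
\begin{itemize}
\item A \emph{pacer with room $x$} has output one and uses $M-x$ memory.  All
rooms lie in $(6d,11d]$.
\item A \emph{ramp} of phase $j$ has output $4d$ and peak $r_j$.
\item A \emph{flat} has output $d$ and peak $10d$.
\end{itemize}
Ramps and flats are \emph{long}.  A running long request uses more than $6d$
memory, and a running flat uses more than $9d$.  Hence a round holds at most one
pacer and at most three long requests.  If it holds a pacer, it holds at most
one long request.

\paragraph{Phases.}
Phase $j=1,\ldots,g$ has two stages of $L$ rounds each, and one pacer arrives in
every round.  At the start of the first stage, release $d$ ramps and $4d$ flats.
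The pacers of this stage have room $r_j$.  If at least $d/4$ of these ramps are
unstarted when it ends, the second stage is \emph{low}: all its pacers have room
$10d$.  Otherwise it is \emph{rising}: its rooms cycle through
$r_j-4d+1,\ldots,r_j$.

In hindsight, every pacer can start on arrival.  If the second stage is low, run
the ramps back to back in the first stage and the flats in the second.  If it is
rising, run the flats first and align the ramps with the cycles.  This schedule
finishes by $T=2gL$ and costs $O(gd^3)$.

Let $Y$ be the number of pacers that the scheduler has not started before $T$.
The number of waiting pacers never decreases from one round to the next, and $Y$
equals the number of rounds before $T$ with no pacer.

\begin{lemma}[Forced backlog]\label{lem:backlog}
For large $u$, either $Y>d\delta/200$, or at least $gd/16$ long requests are
unstarted at time $T$.
\end{lemma}

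\begin{proof}
Assume $Y\leq d\delta/200$.  Call a round before $T$ \emph{irregular} if it runs
no pacer released in the current stage.  At most $Y$ pacers wait at the end of
any stage, so there are at most $2gY$ irregular rounds.

A ramp of phase $j$ \emph{expires} if it is unstarted at the beginning of a low
second stage of that phase, or at the end of a rising one.  In its last $\delta$
rounds it uses more than $r_{j+1}$ memory, which exceeds every room released
after it expires.  If it completes by $T$, those rounds are irregular.  So the
number $E$ of expired ramps started before $T$ satisfies
\[
  E\leq6gY/\delta+3\leq0.03\,gd+3.
\]
If at least $g/2$ second stages are low, then at least $gd/8$ ramps expire, and
at least $gd/8-E\geq gd/16$ remain unstarted.

Otherwise more than $g/2$ stages are rising.  In each, at least half the rooms
are at most $9d$, so at least $L/2-Y$ rounds of the stage run such a pacer.
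These rounds hold no flat.  The ramps running in the stage consist of at most
three that started earlier, fewer than $d/4$ others from the current phase, and
expired ramps that start in the stage.  Summing over rising stages, the number
of rounds with a pacer and no long request is at least
\[
  N=(g/2)(L/4-Y-12d)-4dE.
\]
The long requests have total output exactly $T$, and at most $T-N+2Y$ of it is
produced before $T$.  Hence at least $(N-2Y)/(4d)-3$ of them are unstarted.
Since $Y\leq d^2/(200g)$, this number is at least $(1/8-0.03-o(1))gd$.
\end{proof}

\paragraph{First ending.}
Suppose $Y>d\delta/200$, so that $Y=\Omega(u^4/g)$.  From time $T$, release
$gu^5$ requests, one per round, with output $u$ and prompt $24u-(u+1)/2$.  Each
has volume exactly $M$.  Starting each on arrival is feasible, because a round
then holds at most one request of each age.  Thus $\OPT=O(gu^6)$.

The $Y$ waiting pacers have volume at least $YM/2$, and new volume arrives as
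fast as it can be served.  The pacers and new requests therefore retain
unfinished volume at least $YM/2$ throughout these $gu^5$ rounds.  None has
volume above $M$, so at least $Y/2$ are always in the system.  The ratio is
$\Omega(Y/u)=\Omega(u^3/g)$, with $\Theta(gu^5)$ requests.

\paragraph{Second ending.}
Otherwise, from time $T$ release $gd^2$ requests with prompt $18d$ and output
$4d$, one every $4d$ rounds.  Starting each on arrival gives $\OPT=O(gd^3)$.

Such a request cannot share a round with another one or with a long request.
Consider the remaining output of the new requests plus one third of the
remaining output of the long requests.  This quantity falls by at most one per
round and rises by $4d$ at each release.  By Lemma~\ref{lem:backlog} it stays at
least $gd^2/48$ for $4gd^3$ rounds.  So at least $gd/192$ requests are in the
system throughout.  The ratio is $\Omega(gu^2)$, with $\Theta(gu^4)$ requests.

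\paragraph{Conclusion.}
With either ending the prompts total $O(gd^3)$.  Append $O(gd^2)$ requests with
prompt one and output $M-1$, released $M$ rounds apart in the far future, to
make the instance $1$-bounded.  The orders of the request count and of the bound
on $\OPT$ do not change.  With $\theta=\sqrt5-2$,
\[
  \frac{3-\theta}{5+\theta}=\frac{2+\theta}{4+\theta}=5-2\sqrt5.
\]
Both endings therefore give ratio $\Omega(n^{5-2\sqrt5})$, where $n$ is the
number of requests in the resulting instance.  Letting $u$ grow proves
Theorem~\ref{thm:free}(b).

\section{Related work and scope}\label{sec:related}

The closest results are the lower bounds of Jaillet et al.~\cite{Jaillet} and
D'Ambrosio~\cite{DAmbrosio}.  Section~\ref{sec:lower} adapts their commitment
argument, and each chain in Section~\ref{sec:chains} is a copy of serial
execution.  Constant or asymptotically optimal guarantees are known for
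simultaneous or stochastic arrivals~\cite{Wang,Kong,Bao}.  Volume is the central
quantity in~\cite{Kong}.  With kill and restart, constant guarantees are known
for non-clairvoyant schedulers under simultaneous arrivals~\cite{FengYangZhang},
and for total completion time under arbitrary arrivals~\cite{FengLiu}.  None of
these bounds total latency under adversarial arrivals.  The stream in our first
ending is a staggered pipeline of the kind used in~\cite{FengYangZhang,Bao}.

For nonpreemptive flow time on one machine, Kellerer, Tautenhahn, and
Woeginger~\cite{Kellerer} gave an offline $O(\sqrt n)$ approximation.  Geng et
al.~\cite{Geng} obtained online square-root ratios on identical machines, for
known $n$, using randomization or restarts.  Setting aside a few jobs and
delaying the rest by about $\OPT/\sqrt n$ is an idea from this line of work.
Geng et al.\ also show that, on one machine with unknown $n$, even randomized
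nonpreemptive algorithms cannot be $o(n)$-competitive.
Theorem~\ref{thm:free}(a) avoids this barrier because a request with a long
output must also grow.

Collecting arrivals and scheduling them offline goes back to Shmoys, Wein, and
Williamson~\cite{Shmoys}.  Appending a stream to convert backlog into flow time
is standard~\cite{Motwani}.  Bruchhold et al.~\cite{Bruchhold} use the optimum
of the revealed input as a running scale.  They also use two endings with
different job counts to separate known from unknown $n$, for preemptive
non-clairvoyant scheduling on one machine.  Our planner and
Section~\ref{sec:free} use these two devices in a different model.

Three gaps remain.  We do not know whether the logarithm in
Theorem~\ref{thm:main} is necessary for small $\rho$.  The count-free exponent
for bounded $\rho$ is located only between $5-2\sqrt5$ and $3-\sqrt6$.  Finally,
Section~\ref{sec:free} uses wide prompts, so under a constant cap on every
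prompt our count-free lower bound is only $\Omega(\sqrt n)$.  The chain policy
is efficient, but the heavy regime uses exact optimization, and we make no claim
about polynomial-time schedulers.  The proofs have not been machine-checked.

\begingroup
\small
\begin{thebibliography}{99}

\bibitem{Bao}
J.~Bao,
\newblock Time asymmetry, clairvoyance, and the fundamental limits of optimal
LLM scheduling,
\newblock arXiv:2612.35423, 2026.

\bibitem{Bruchhold}
S.~Bruchhold, F.~Eberle, A.~Lindermayr, and M.~Skutella,
\newblock Deterministic nonclairvoyant flow-time scheduling,
\newblock arXiv:2612.39076, 2026.

\bibitem{Coffman}
E.~G. Coffman, Jr., M.~R. Garey, D.~S. Johnson, and R.~E. Tarjan,
\newblock Performance bounds for level-oriented two-dimensional packing
algorithms,
\newblock \emph{SIAM Journal on Computing} 9 (1980), 808--826.

\bibitem{DAmbrosio}
I.~D'Ambrosio,
\newblock A tight linear deterministic competitive ratio for fully online
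KV-cache scheduling,
\newblock arXiv:2608.16944, 2026.

\bibitem{FengLiu}
Y.~Feng, S.~Liu, Z.~Yang, and Y.~Zhang,
\newblock General non-clairvoyant KV-cache scheduling via regime-aware routing,
\newblock arXiv:2607.09248, 2026.

\bibitem{FengYangZhang}
Y.~Feng, Z.~Yang, and Y.~Zhang,
\newblock Competitive non-clairvoyant KV-cache scheduling for LLM inference,
\newblock arXiv:2601.22996, 2026.

\bibitem{Geng}
Y.~Geng, E.~Sun, Z.~Yang, and Y.~Zhang,
\newblock Online flow time minimization: Tight bounds for non-preemptive
algorithms,
\newblock arXiv:2511.03485, 2025.

\bibitem{Jaillet}
P.~Jaillet, J.~Jiang, K.~Mellou, M.~Molinaro, C.~Podimata, and Z.~Zhou,
\newblock Online scheduling for LLM inference with KV cache constraints,
\newblock arXiv:2502.07115v5, 2026.

\bibitem{Kellerer}
H.~Kellerer, T.~Tautenhahn, and G.~J. Woeginger,
\newblock Approximability and nonapproximability results for minimizing total
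flow time on a single machine,
\newblock \emph{SIAM Journal on Computing} 28 (1999), 1155--1166.

\bibitem{Kong}
L.~Kong, Q.~Qi, Y.~Ye, and Z.~Zhou,
\newblock Geometry-aware online scheduling for LLM serving: From theoretical
bound to system practice,
\newblock arXiv:2606.22327, 2026.

\bibitem{Motwani}
R.~Motwani, S.~Phillips, and E.~Torng,
\newblock Nonclairvoyant scheduling,
\newblock \emph{Theoretical Computer Science} 130 (1994), 17--47.

\bibitem{Shmoys}
D.~B. Shmoys, J.~Wein, and D.~P. Williamson,
\newblock Scheduling parallel machines on-line,
\newblock \emph{SIAM Journal on Computing} 24 (1995), 1313--1331.

\bibitem{Wang}
M.~Wang, Y.~Ye, and Z.~Zhou,
\newblock LLM serving optimization with variable prefill and decode lengths,
\newblock arXiv:2508.06133v4, 2026.

\end{thebibliography}
\endgroup
\end{document}
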